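# Linear-Size Convexification of Sparse Permutation-Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Tawarmalani, and Richard convexify a permutation-invariant set by adding a majorization constraint to the convex hull of its sorted part. When at most $K$ of the $n$ variables are nonzero, their model of this constraint has size $O(nK)$ or $O(n\log n)$. Comparator networks achieve $O(n\log K)$ and cannot do better. First, we show that $O(n)$ linear constraints and variables suffice when $K\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and that $O(n\log\log n+K\log K)$ suffice for every $K$. Second, we prove that the range $K\le n^{1-\varepsilon}$ is exactly the range in which linear size can be guaranteed. In particular, for $K=\lceil n/\log n\rceil$ we give a set whose sorted part spans a simplex, but whose convex hull needs $\Omega(n\log\log\log n)$ inequalities in every linear extended formulation.

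**Keywords:** convexification, majorization, cardinality constraints, extended formulations, nonnegative rank

## 1. Introduction

We study the size of convex hull descriptions of symmetric sets. Call $S\subseteq\mathbb R^n\times\mathbb R^d$ *permutation-invariant* if permuting the entries of $x$ maps each $(x,z)\in S$ to a point of $S$. Let $S_0=\{(u,z)\in S\mid u_1\ge\dots\ge u_n\}$. The main theorem of Kim, Tawarmalani, and Richard [9, Theorem 2.1] states that, for such a set,
$$\operatorname{conv}(S)=\{(x,z)\mid (u,z)\in\operatorname{conv}(S_0),\ u\ge_m x\}.\tag{1}$$
Here $u\ge_m x$ means that the two vectors have the same sum and that, for each $j$, the $j$ largest entries of $u$ sum to at least as much as those of $x$. Zhao [18] extended (1) to general spectral sets.

The price of using (1) is the size of a linear model for $u\ge_m x$ in which both $u$ and $x$ are variables. Theorem 2.2 of [9] gives a model of size $O(n^2)$. As noted there, Goemans' sorting network construction [5] reduces this to $O(n\log n)$; see also Kaibel and Pashkovich [8].

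Leading applications of (1), such as sparse principal component analysis and sparsity-inducing norms, also impose a bound $\operatorname{card}(x)\le K$ on the number of nonzero entries. In this setting [9] obtains size $O(nK)$, and related formulations for particular norms appear in [11]. A network that sorts $2K$ entries at a time gives $O(n\log K)$. This is the limit of the network approach, since Alekseev [2] proved that selecting the $K$ largest of $n$ entries takes at least $(n-K)\lceil\log(K+1)\rceil$ comparators.

We show that linear formulations can pass this limit. Logarithms are in base 2, and throughout $n\ge2$ and $1\le K\le n$. Define
$$\lambda=\lambda(n,K):=1+\log\frac{\log(2n)}{\log(2n/K)}.$$
Then $1\le\lambda\le1+\log\log(2n)$, and $\lambda\le1+\log(1/\varepsilon)$ if $K\le n^{1-\varepsilon}$. Our results are as follows.

- Under a cardinality bound $K$, the majorization constraint in (1) has an exact linear model of size $O(n\lambda+K\log K)$ (Theorem 3.1).
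- For some such set, $\operatorname{conv}(S_0)$ is a simplex and every linear extended formulation of $\operatorname{conv}(S)$ has size $\Omega(n\log(2\lambda)+K\log K)$ (Theorem 4.1).
- Hence $O(n)$ additional constraints always suffice if and only if $K\le n^{1-\Omega(1)}$ (Corollary 4.1).

We briefly explain where the saving comes from. A network places a separate gadget on every group of variables, although a sparse vector uses few groups. Hashing lets different groups share a gadget. Collisions create errors, which we cancel exactly at a cost governed by the ordinary rank of the gadget's slack matrix rather than by its number of comparators.

Section 2 reduces the problem to the nonnegative rank of one matrix. Section 3 constructs the formulation, and Section 4 proves the lower bound.

## 2. Convex hulls and the majorization matrix

In this section, we translate (1) into a matrix factorization problem. We write $[n]=\{1,\dots,n\}$, and we let $\langle P\rangle$ be 1 if the statement $P$ holds and 0 otherwise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except that they may depend on $\varepsilon$ when a fixed $\varepsilon$ is mentioned.

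The *nonnegative rank* $\operatorname{rk}F$ of a nonnegative matrix $F$ is the least $r$ such that $F(A,T)=\sum_{j=1}^r a_j(A)b_j(T)$ with all $a_j,b_j\ge0$. From now on, "rank" means nonnegative rank, and a bound on the rank includes the assertion that the matrix is nonnegative. We use three elementary facts without comment.

- Rank is subadditive. In particular, it is at most the sum of the ranks of the blocks of a partitioned matrix.
- Rank is submultiplicative under entrywise products.
- Rank does not increase when rows, or columns, are repeated, deleted, or replaced by nonnegative combinations.

For finite sets $A$ and $T$, define
$$M(A,T):=\min\{|A|,|T|\}-|A\cap T|=\min\{|A\setminus T|,\,|T\setminus A|\}.$$
This number vanishes exactly when one of the sets contains the other. Let $\mu(n,K)$ be the rank of $M$ on the subsets of $[n]$ with at most $K$ elements.

We call $S$ *$K$-sparse* if, for each $(x,z)\in S$, at least $n-K$ entries of $x$ are equal. This holds if $\operatorname{card}(x)\le K$ on $S$. The next proposition adapts the factorization argument of Yannakakis [17].

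**Proposition 2.1.** *There are $r\le2\mu(n,K)+2n$ and a matrix $E$ with at most $2n+r$ rows, depending only on $n$ and $K$, such that every $K$-sparse permutation-invariant set $S$ satisfies*
$$\operatorname{conv}(S)=\{(x,z)\mid (u,z)\in\operatorname{conv}(S_0),\ E(u,x,y)=0,\ y\in\mathbb R^r_+\}.\tag{2}$$

*Proof.* Consider $M$ with all columns $T\subseteq[n]$ and with the rows $A$ satisfying $|A|\le K$ or $|A|\ge n-K$. On the block $|A|\le K<|T|$ it equals $|A\setminus T|=\sum_i\langle i\in A\rangle\langle i\notin T\rangle$. Hence the rows with $|A|\le K$ have rank at most $\mu(n,K)+n$. Complementing both sets gives the same bound for the other rows.

Fix a factorization with $r\le2\mu(n,K)+2n$ terms, and consider the equations
$$\sum_{i=1}^nu_i=\sum_{i=1}^nx_i,\qquad \sum_{i\le|T|}u_i-\sum_{i\in T}x_i=\sum_{j=1}^rb_j(T)y_j\quad(T\subseteq[n]).\tag{3}$$
Let $E$ consist of a maximal linearly independent subset of them. By (1), it suffices to show that, for $(u,z)\in\operatorname{conv}(S_0)$, system (3) has a solution $y\ge0$ exactly when $u\ge_m x$.

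If such a $y$ exists, then $u\ge_m x$ because $u$ is sorted. Conversely, if $u\ge_m x$, then $x$ is a convex combination of permutations of $u$ by Rado's theorem [15]. We may therefore assume that $x$ is a permutation of $u$. Let $A_k$ be the set of positions to which $u_1,\dots,u_k$ are moved. Then
$$\sum_{i\le|T|}u_i-\sum_{i\in T}x_i=\sum_{k=1}^{n-1}(u_k-u_{k+1})M(A_k,T).$$
Sparsity gives $u_k=u_{k+1}$ for $K<k<n-K$. Summing over the other values of $k$, we obtain the solution $y_j=\sum_k(u_k-u_{k+1})a_j(A_k)\ge0$. ∎

## 3. Small formulations for sparse sets

We bound $\mu(n,K)$ by moving sets to smaller ground sets.

**Definition 3.1.** A *transfer* is a map $\varphi$ from a family of subsets of a finite set to subsets of a finite set such that $|\varphi(A)|=|A|$ and the *gain*
$$|\varphi(A)\cap\varphi(T)|-|A\cap T|$$
is always nonnegative. Its *cost* is the rank of the gain matrix.

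Gains add when transfers are composed, and also when they act on disjoint parts of the ground set with disjoint targets. Moreover,
$$M(A,T)=\text{gain}(A,T)+M(\varphi(A),\varphi(T)).\tag{4}$$

The *comparator* $i\to j$ replaces $i$ by $j$ if $i\in A$ and $j\notin A$, and otherwise leaves $A$ unchanged. Its gain is 1 if $A$ and $T$ meet $\{i,j\}$ in different singletons, and is 0 otherwise. Its cost is therefore at most 2. This is the factorization behind Goemans' formulation; see [16]. Since $M$ vanishes on sorted sets, bubble sort and the $O(m\log m)$-comparator sorting network of [1] give
$$\mu(m,m)\le m^2\qquad\text{and}\qquad\mu(m,m)=O(m\log m).\tag{5}$$

### 3.1 Sharing a factorization among groups

The next lemma concerns $m$ copies of a matrix $H$, of which each row and each column uses at most $k$. Factoring the copies separately would give the bound $2kmN$ for their sum. The lemma removes the factor $k$.

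Three ideas enter the proof.

1. We write $\langle v=v'\rangle$ as a matrix of small rank plus signed errors.
2. Rows and columns independently choose lines through their points so that errors occur only when $v\in X\setminus Y$ and $v'\in Y\setminus X$. This use of many lines through a point is inspired by codes with many disjoint recovery sets [4].
3. Averaging makes the errors small enough for $M(X,Y)$ to absorb them. Small perturbations of slack matrices are treated in a related spirit in [7].

For savings in the related setting of Cartesian products, see [12].

**Lemma 3.1.** *For each integer $k\ge2$, there is an integer $m$ with $k^2\le m\le k^{120}$ and the following property. Let $N\ge m^2$, and let $H$ be a matrix with*
$$\operatorname{rk}H\le2kN,\qquad\operatorname{rk}(2k+H)\le3N,\qquad\operatorname{rk}(2k-H)\le3N,$$
*where constants are added entrywise. Consider pairs $(X,\alpha)$, where $X\subseteq[m]$, $|X|\le k$, and $\alpha$ assigns a row of $H$ to each element of $X$. Define pairs $(Y,\beta)$ in the same way using columns. Then*
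$$\Gamma\big((X,\alpha),(Y,\beta)\big):=M(X,Y)+\sum_{v\in X\cap Y}H(\alpha_v,\beta_v)$$
*has rank at most $15mN$.*

*Proof.* Let $D=32k^6$ and choose a prime $p\in[32k^9,64k^9]$. Put $q=p^2$ and $m=q^4$. Then $k^2\le m\le k^{120}$ and $q\ge D^2k^5$. Identify $[m]$ with $\mathbb F_q^4$.

*Step 1: directions and hash functions.* Choose disjoint sets $\Sigma$ and $\Sigma'$, each consisting of $D$ vectors of the form $(1,t,t^2,t^3)$. Any four of these $2D$ vectors are linearly independent. Hence a nonzero vector has at most one representation that uses at most two of them, with nonzero coefficients.

Call $s\in\Sigma$ *good for $X$* if no two points of $X$ differ by $as+bs'$ with $a\ne0$ and $s'\in\Sigma'$. Each pair of points excludes at most one $s$, so at least $D/2$ directions are good. Let $\pi_X$ be the uniform distribution on them. Exchanging $\Sigma$ and $\Sigma'$, define a distribution $\pi'_Y$ on $\Sigma'$. All these probabilities are at most $2/D$.

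Identify $\mathbb F_q$ with $\mathbb F_p^2$ as a set, and let $h_i(a,b)=a+ib\in\mathbb F_p$ for $i\in[k^2]$. Two distinct elements collide under at most one $h_i$. Thus, on any set of at most $k$ elements, some $h_i$ is injective.

*Step 2: an identity.* Fix $(s,s')\in\Sigma\times\Sigma'$ and a complement of their span. Write each point as $v=\xi(v)s+\eta(v)s'+w(v)$, with $w(v)$ in this complement. Among the $h_i$, choose $h_X$ injective on $\eta(X)$ and $h'_Y$ injective on $\xi(Y)$. These choices may depend on $(s,s')$.

We consider matrices with rows $(X,v)$, $v\in X$, and columns $(Y,v')$, $v'\in Y$. Denote the coordinates of $v$ by $\xi,\eta,w$ and those of $v'$ by $\xi',\eta',w'$. Define
$$e_0=\langle w=w'\rangle,\qquad e_1=\langle\xi=\xi'\rangle,\qquad e_2=\langle\eta=\eta'\rangle,$$
$$f_1=\langle h'_Y(\xi)=h'_Y(\xi')\rangle,\qquad f_2=\langle h_X(\eta)=h_X(\eta')\rangle,$$
together with the 0/1 matrices
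$$\begin{gathered}\Lambda=e_0f_1f_2,\qquad\tau_0=e_0(1-e_1)(1-e_2),\qquad\tau_1=e_0(1-f_1)(1-f_2),\\ \tau_2=e_0(f_1-e_1),\qquad\tau_3=e_0(f_2-e_2).\end{gathered}$$
Expanding gives
$$\langle v=v'\rangle=e_0e_1e_2=\Lambda+\tau_0-\tau_1-\tau_2-\tau_3.\tag{6}$$

Suppose that $s$ is good for $X$ and $s'$ is good for $Y$. We claim that
$$\tau_i\ne0\quad\Longrightarrow\quad v\notin Y\ \text{ and }\ v'\notin X\qquad(i=0,1,2,3).\tag{7}$$
Indeed, let $w=w'$. By goodness, $\xi\ne\xi'$ implies $v'\notin X$, and $\eta\ne\eta'$ implies $v\notin Y$. This proves (7) for $\tau_0$ and $\tau_1$. If $\tau_2=1$, then $\xi\ne\xi'$, so $v'\notin X$. Also, $\xi$ and $\xi'$ collide under $h'_Y$, so $v\notin Y$. The case of $\tau_3$ is symmetric.

Let a bar denote the average over $(s,s')$ with weights $\pi_X(s)\pi'_Y(s')$. Then (6) and (7) also hold for the barred matrices.

*Step 3: ranks of the terms.* For fixed $(s,s')$, we have $\operatorname{rk}e_0\le q^2$. A column of $f_1$ or $1-f_1$ is determined by $h'_Y$ and $h'_Y(\xi')$, so these matrices have rank at most $k^2p$. A column of $f_1-e_1$ is determined by $h'_Y$ and $\xi'$, so its rank is at most $k^2q$. The same bounds hold with subscript 2, by considering rows.

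Thus $\Lambda,\tau_1,\tau_2,\tau_3$ each have rank at most $k^4q^3$. Their averages have rank at most $D^2k^4q^3\le m/k$.

For $\tau_0$ we must avoid the factor $D^2$. We have $\tau_0=1$ exactly when the punctured lines $v+\mathbb F_q^*s$ and $v'+\mathbb F_q^*s'$ meet, and then they meet in one point. Therefore
$$\bar\tau_0=\sum_{o\in\mathbb F_q^4}\Big(\sum_s\pi_X(s)\langle o-v\in\mathbb F_q^*s\rangle\Big)\Big(\sum_{s'}\pi'_Y(s')\langle o-v'\in\mathbb F_q^*s'\rangle\Big),$$
which shows that $\operatorname{rk}\bar\tau_0\le m$.

Let $\tau=\tau_0+\tau_1+\tau_2+\tau_3$, and abbreviate $H(\alpha_v,\beta_{v'})$ to $H$. By (6),
$$\Gamma=\Theta+\sum_{v\in X,\,v'\in Y}\Big(\bar\Lambda H+\bar\tau_0(2k+H)+(\bar\tau_1+\bar\tau_2+\bar\tau_3)(2k-H)\Big),$$
where $\Theta=M(X,Y)-2k\sum_{v\in X,\,v'\in Y}\bar\tau$. Summing over $v$ and $v'$ only adds rows and adds columns. The displayed sum thus has rank at most $2mN+3mN+9mN$. It remains to prove that $\operatorname{rk}\Theta\le m^3\le mN$.

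*Step 4: absorbing the errors.* By (7),
$$\Theta=\Big(M(X,Y)-\frac{|X\setminus Y|\,|Y\setminus X|}{k}\Big)+\sum_{v\ne v'}\langle v\in X\setminus Y\rangle\langle v'\in Y\setminus X\rangle\Big(\frac1k-2k\bar\tau\Big).\tag{8}$$
When $|X|\le|Y|$, the first term equals $|X\setminus Y|\,\big(k-|Y|+|X\cap Y|\big)/k$, which has rank at most $m(m+1)$. The matrix $\langle|X|\le|Y|\rangle$ has rank at most $k+1$. The case $|X|>|Y|$ is symmetric, so the first term has rank at most $2(k+1)m(m+1)$.

Now fix $v\ne v'$. The product of the two indicators in (8) has rank at most one. We have $\tau=0$ unless $v-v'\in\operatorname{span}(s,s')$. By the uniqueness in Step 1, this membership holds for at most $D$ pairs $(s,s')$. For each such pair, the value of $\tau\in[0,4]$ is determined by the two chosen hash functions. Adding zero terms if necessary, we can therefore write
$$\bar\tau=\frac{16}{D^2}\sum_{j=1}^{Dk^4}a_j(X)b_j(Y),\qquad 0\le a_j,b_j\le1.$$
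Since $D=32k^6$,
$$\frac1k-2k\bar\tau=\frac{32k}{D^2}\sum_{j=1}^{Dk^4}\Big((1-a_j(X))+a_j(X)(1-b_j(Y))\Big),$$
which has rank at most $2Dk^4$. Consequently,
$$\operatorname{rk}\Theta\le2(k+1)m(m+1)+2Dk^4m^2\le m^3.\qquad∎$$

### 3.2 Transfers of linear cost

We next use Lemma 3.1 to empty a block whenever it holds at most $k$ elements, at a cost per position that does not depend on $k$. The transfer must be defined on all subsets of the block, because a sparse set may fill some blocks completely.

**Lemma 3.2.** *For each integer $k\ge2$, there are an integer $B\le k^{361}$, a set $P$ of at most $B/k$ new positions, and a transfer $\varphi$ of cost $O(B)$ from all subsets of $[B]$ to subsets of $[B]\sqcup P$, such that*

1. *$\varphi(A)\cap[B]\subseteq A$ for every $A$;*
2. *$\varphi(A)\cap[B]=\emptyset$ if $|A|\le k$.*

*Proof.* Take $m$ from Lemma 3.1. Let $N=m^2$ and $B=m(N+1)$, and let $P$ be a copy of $[m]$. View $[B]$ as $m$ groups $\{v\}\times\{0,\dots,N\}$.

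First apply the comparators $(v,i)\to(v,0)$ for all $v$ and all $i\ge1$, at cost at most $2mN$. The result is described by the set $X\subseteq[m]$ of nonempty groups, whose position 0 is now occupied, and by the sets $W_v\subseteq[N]$ of other occupied positions. We have $W_v=\emptyset$ for $v\notin X$, and $\{v\}\times W_v\subseteq A$.

Next let $c_0=\min\{|X|,k\}$, and for $v=1,\dots,m$ define
$$g_v=\min\{|W_v|,\,k-c_{v-1}\},\qquad c_v=c_{v-1}+g_v.$$
Let $G_v$ consist of the first $g_v$ elements of $W_v$, and let $Z_v=W_v\setminus G_v$. Define $\varphi(A)$ as the union of the sets $\{v\}\times Z_v$ and the first $\ell=|X|+\sum_vg_v$ positions of $P$. This is possible because $\ell\le\max\{|X|,k\}\le m$. The map preserves cardinality and has properties 1 and 2.

We compute the gain of this second operation. Use primes for the data of a second set, and write $Y$ for $X'$. Since $\min\{\ell,k\}=c_m$ and $(\ell-k)_+=(|X|-k)_+$,
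$$\min\{\ell,\ell'\}-\min\{|X|,|Y|\}=\min\{c_m,c'_m\}-\min\{c_0,c'_0\}.$$
Telescoping shows that the gain is
$$M(X,Y)+\sum_{v=1}^mH\big((c_{v-1},W_v),(c'_{v-1},W'_v)\big),\tag{9}$$
where $H$ is defined as follows. Derive $g,G,Z$ from $(c,W)$ as above, and put $H_0=\min\{c+g,c'+g'\}-\min\{c,c'\}\in[0,k]$. Then
$$H:=H_0+|Z\cap Z'|-|W\cap W'|=H_0-|G\cap W'|-|Z\cap G'|.$$

We verify the hypotheses of Lemma 3.1. On the ground set $[k]\sqcup[N]$, apply the comparators $i\to j$, for $i\in[N]$ and $j\in[k]$, in lexicographic order of $(i,j)$. They map $[c]\sqcup W$ to $[c+g]\sqcup Z$, and their total gain is $H$. Thus $\operatorname{rk}H\le2kN$. Moreover,
$$2k-H=(2k-H_0)+|G\cap W'|+|Z\cap G'|,$$
$$2k+H=(2k+H_0-g-g')+|G\setminus W'|+|G'\setminus Z|.$$
In each line, the first term is nonnegative and has at most $(k+1)^2\le N$ distinct rows. Each of the other terms has rank at most $N$. Hence $\operatorname{rk}(2k\pm H)\le3N$.

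We split (9) into three blocks.

- If $|X|\ge k$, then every $c_v$ equals $k$, and the $v$th summand is $|G'_v\setminus W_v|$. By (5), this block has rank at most $m^2+mN$.
- If $|X|<k\le|Y|$, the same bound holds by symmetry.
- Suppose that $|X|,|Y|<k$. A summand with $v\notin X\cap Y$ equals $H_0$, because $W_v$ or $W'_v$ is empty. Since $\langle v\notin X\cap Y\rangle$ has rank at most 2, these summands together have rank at most $2(k+1)^2m$. The rest of (9) has rank at most $15mN$ by Lemma 3.1.

The total cost is $O(mN)=O(B)$. ∎

Applying Lemma 3.2 along two suitable partitions removes most elements of every sparse set.

**Lemma 3.3.** *Let $k$ and $B$ be as in Lemma 3.2, and let $\kappa\ge1$ be a real number with $3B^4\kappa\le n$. There is a transfer $\varphi$ of cost $O(n)$ from the subsets of $[n]$ of size at most $\kappa$ to subsets of $[n]\sqcup P$, where $|P|\le4n/k$, such that $|\varphi(A)\cap[n]|\le4\kappa/k$ for every $A$.*

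*Proof.* Partition $[n]$ into $\lceil n/B\rceil\le2n/B$ blocks of size at most $B$. Obtain a second partition by applying a uniformly random permutation. For $1\le j\le\kappa$, the probability that some $j$ blocks of the first partition and some $j$ blocks of the second share at least $4j$ elements is at most
$$\Big(\frac{en}{j}\Big)^{2j}\binom{jB}{4j}\Big(\frac{jB}{n}\Big)^{4j}\le\Big(\frac{e^6B^8j^2}{256n^2}\Big)^j\le5^{-j}.$$
These bounds sum to less than 1. Fix a second partition for which none of these events occurs.

Apply Lemma 3.2 to every block of the first partition, and then to every block of the second, using new positions each time. Blocks of size less than $B$ cause no difficulty, by property 1. The cost is $O(n)$, and at most $4n/k$ new positions are used.

In each partition, at most $j=\lfloor\kappa/k\rfloor$ blocks contain more than $k$ elements of $A$. An element that remains in $[n]$ lies in such a block in both partitions. Hence at most $4j$ elements remain. ∎

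### 3.3 The convexification theorem

Each use of Lemma 3.3 leaves a sparser set, which allows a larger $k$ in the next use. The resulting number of rounds is $O(\lambda)$.

**Theorem 3.1.** *There are*
$$r=O\big(n\lambda(n,K)+K\log K\big)$$
*and a matrix $E$ with at most $2n+r$ rows, depending only on $n$ and $K$, such that every $K$-sparse permutation-invariant set $S$ satisfies*
$$\operatorname{conv}(S)=\{(x,z)\mid (u,z)\in\operatorname{conv}(S_0),\ E(u,x,y)=0,\ y\in\mathbb R^r_+\}.$$
*In particular, $r=O(n)$ if $K\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

*Proof.* By Proposition 2.1, it suffices to bound $\mu(n,K)$. Let $\gamma=1/4000$ and $\rho_*=2^{1/\gamma^2}$. We first show that
$$\mu(n,K)\le\mu(\lceil n/2\rceil,K)+O(n\lambda(n,K))\qquad\text{if }n\ge\rho_*K.\tag{10}$$

For $j\ge0$, let
$$\rho_j=(n/K)^{(1+\gamma)^j},\qquad\kappa_j=n/\rho_j,\qquad k_j=\lfloor\rho_j^{2\gamma}\rfloor.$$
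Then $k_j\ge4\rho_j^\gamma$ and $\rho_{j+1}^\gamma\ge2\rho_j^\gamma$. The block size $B_j$ associated with $k_j$ satisfies $3B_j^4\le3k_j^{1444}\le k_j^{2000}\le\rho_j$. Thus, as long as $\kappa_j\ge1$, Lemma 3.3 applies with $k_j$ and $\kappa_j$. It leaves at most $4\kappa_j/k_j\le\kappa_{j+1}$ elements in $[n]$.

Apply these transfers successively to the part of the set that remains in $[n]$, starting from $\kappa_0=K$. This part is empty once $\rho_j>n$, which happens after
$$O\Big(1+\log\frac{\log n}{\log(n/K)}\Big)=O(\lambda(n,K))$$
rounds. The total number of new positions is at most $\sum_jn\rho_j^{-\gamma}\le2n\rho_0^{-\gamma}\le n/2$. Now (4) gives (10).

Let $n_i=\lceil n/2^i\rceil$ and $L=\log(2n/K)$. Apply (10) to $n_0,n_1,\dots$ until $n_i<\rho_*K$. At that point, (5) gives $\mu(n_i,K)=O(K\log(2K))$. At each earlier step,
$$\log(2n_i/K)\ge\max\{1,L-i\}\ge L/(i+1),$$
so that $\lambda(n_i,K)\le\lambda(n,K)+\log(i+1)$. The accumulated cost is therefore
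$$O\Big(\sum_in2^{-i}\big(\lambda+\log(i+1)\big)\Big)=O(n\lambda).\qquad∎$$

The theorem places no restriction on $\operatorname{conv}(S_0)$, which need not be polyhedral or closed. For $K=n$ it recovers the $O(n\log n)$ bound for all permutation-invariant sets. We next apply it to the sparse norm balls of [9, Section 3].

**Corollary 3.1.** *Let $\|\cdot\|_s$ be a norm that is invariant under permutations and sign changes. With $E$ and $r$ as in Theorem 3.1, the convex hull of $\{x\mid\|x\|_s\le1,\ \operatorname{card}(x)\le K\}$ is the projection onto $x$ of*
$$\begin{gathered}\|u\|_s\le1,\qquad u_1\ge\dots\ge u_K\ge0,\qquad u_i=0\ \ (i>K),\\ E(u,v,y)=0,\qquad y\in\mathbb R^r_+,\qquad-v\le x\le v.\end{gathered}$$

*Proof.* By [9, Theorem 2.3], the convex hull of a sign-invariant set consists of the $x$ such that $|x|\le v$ for some $v$ in the convex hull of its nonnegative part. Apply Theorem 3.1 to that part, whose sorted points form the convex set in the first line. ∎

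**Remark 3.1.** For the Euclidean norm, the variational formula for the $K$-support norm [13] already gives a conic formulation of size $O(n)$. That formula uses the separability of $\|x\|_2^2$. Corollary 3.1 needs no separability, and all the constraints it adds are linear.

## 4. Limits of linear-size convexification

We now show that the factor $\lambda$ in Theorem 3.1 cannot be replaced by a constant. Write $\mathbb 1_A$ for the incidence vector of $A$, and consider
$$S^*=\{(\mathbb 1_A,\mathbb 1_{[|A|]})\mid A\subseteq[n],\ |A|\le K\}\subseteq\mathbb R^n\times\mathbb R^n.$$
This set is permutation-invariant and satisfies $\operatorname{card}(x)\le K$. The polytope $\operatorname{conv}(S_0^*)$ is a simplex with $K+1$ facets. For $K=n$, $\operatorname{conv}(S^*)$ is affinely equivalent to the cardinality indicating polytope of [10], whose smallest formulations have size $\Theta(n\log n)$; see [14].

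The plan of the next proof is as follows. For each element $i$, we grow a chain of sets, forcing each set to annihilate the factors that $i$ shares with earlier elements. Frequently used factors are handled by a common part of the chains, which keeps the sets small. The surviving factors are private to $i$ at the given stage, much like private elements in cover-free families [3]. We count them using Hansel's argument for biclique covers [6].

**Lemma 4.1.** *If $\lambda\ge10$, then $\mu(n,K)\ge\frac n4\log\lfloor\lambda/2\rfloor$.*

*Proof.* Write $\mu=\mu(n,K)$ and fix a factorization $M=\sum_{r=1}^\mu a_rb_r$. On singletons, $M$ is the all-ones matrix minus the identity. This matrix is nonsingular, so $\mu\ge n$. We may assume that $\mu\le n\lambda$, since otherwise the claim holds.

*Parameters.* Let
$$R=\lfloor\lambda/2\rfloor,\qquad w=\Big\lfloor\frac K{2R}\Big\rfloor,\qquad Q=\frac{3\mu}{w},\qquad g_1=1,\qquad g_{\ell+1}=Qg_\ell^2.$$
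With $L=\log(2n/K)\ge1$, the definition of $\lambda$ gives $\log K=(2^{\lambda-1}-1)L$. In particular $K\ge2R$, so $w\ge K/(2\lambda)$ and $3\le Q\le3\lambda^22^L\le2^{\lambda L}$. Since $g_R=Q^{2^{R-1}-1}$ and $\lambda\ge10$,
$$\log g_R\le2^{\lambda/2-1}\lambda L<(2^{\lambda-1}-1)L-\log(2\lambda)\le\log w.$$
Thus $g_\ell<w$ for all $\ell\le R$.

*Chains.* For $\ell\in[R]$ and $i\in[n]$, we construct sets $C_\ell\subseteq[n]$ and $G_{i,\ell}\subseteq[i-1]$, increasing in $\ell$, such that
$$|C_\ell|=(\ell-1)w,\qquad|G_{i,\ell}|+1\le g_\ell.$$
Put $T_{i,\ell}=C_\ell\cup G_{i,\ell}$ and $A_{i,\ell}=T_{i,\ell}\cup\{i\}$. These sets have fewer than $\ell w\le K/2$ elements. Define
$$U_{i,\ell}=\{r\mid a_r(A_{i,k})>0\text{ for some }k\le\ell\},\qquad t_\ell(r)=\min\{i\mid r\in U_{i,\ell}\},$$
with $\min\emptyset=\infty$. Note that $t_\ell(r)$ is nonincreasing in $\ell$. Since $M$ vanishes on nested sets,
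$$r\in U_{j,\ell}\ \text{ and }\ T\supseteq A_{j,\ell}\quad\Longrightarrow\quad b_r(T)=0.\tag{11}$$

Start with $C_1=G_{i,1}=\emptyset$. Given stage $\ell<R$, let $h=\lfloor w/g_\ell\rfloor\ge w/(2g_\ell)$. Make $h$ greedy choices among the sets $U_{j,\ell}$, each covering as many new indices $r$ as possible. Afterwards, every $U_{i,\ell}$ has at most $\mu/h$ uncovered indices. Otherwise each of the $h$ choices would have covered more than $\mu/h$ new ones.

Form $C_{\ell+1}$ by adding to $C_\ell$ the sets $A_{j,\ell}$ for the chosen $j$. This adds at most $hg_\ell\le w$ elements, and we pad the result to size $\ell w$.

Form $G_{i,\ell+1}$ from $G_{i,\ell}$ as follows. For every uncovered $r\in U_{i,\ell}$ with $j=t_\ell(r)<i$, add $G_{j,\ell}\cup\{j\}$. The result lies in $[i-1]$, and
$$|G_{i,\ell+1}|+1\le g_\ell+\frac{\mu}{h}g_\ell\le g_\ell+\frac{2\mu}{w}g_\ell^2\le g_{\ell+1}.$$
By (11), whether or not $r$ was covered,
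$$r\in U_{i,\ell}\ \text{ and }\ t_\ell(r)<i\quad\Longrightarrow\quad b_r(T_{i,\ell+1})=0.\tag{12}$$

*Counting.* Fix $i\notin C_R$, and define
$$X_{r,i}=\{k\in[R-1]\mid t_k(r)=i,\ a_r(A_{i,k})>0\},$$
$$Y_{r,i}=\{\ell\in\{2,\dots,R\}\mid t_{\ell-1}(r)=i,\ b_r(T_{i,\ell})>0\}.$$
These two sets are disjoint because $T_{i,k}\subseteq A_{i,k}$.

Let $k<\ell\le R$. We have $i\in A_{i,k}\setminus T_{i,\ell}$ and $|A_{i,k}|<kw\le|T_{i,\ell}|$. Hence $M(A_{i,k},T_{i,\ell})>0$, and some $r$ satisfies $a_r(A_{i,k})b_r(T_{i,\ell})>0$. By (12),
$$i\le t_{\ell-1}(r)\le t_k(r)\le i.$$
It follows that $k\in X_{r,i}$ and $\ell\in Y_{r,i}$.

For each $r$ independently, delete from $[R]$ either $X_{r,i}$ or $Y_{r,i}$, each with probability $1/2$. By the preceding paragraph, at most one element survives. If $d_k$ counts the indices $r$ with $k\in X_{r,i}\cup Y_{r,i}$, then $\sum_k2^{-d_k}\le1$. Convexity gives
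$$\sum_r\big(|X_{r,i}|+|Y_{r,i}|\big)=\sum_kd_k\ge R\log R.$$

Finally, sum over the at least $n/2$ elements $i\notin C_R$. For fixed $r$, the sets $X_{r,i}$ are pairwise disjoint, and so are the sets $Y_{r,i}$. Therefore $2\mu R\ge(n/2)R\log R$. ∎

**Theorem 4.1.** *Every linear extended formulation of $\operatorname{conv}(S^*)$ has $\Omega(n\log(2\lambda)+K\log K)$ inequalities.*

*Proof.* The inequality $\sum_{i\in T}x_i\le\sum_{i\le|T|}z_i$ is valid for $S^*$, and its slack at the point indexed by $A$ is $M(A,T)$. By Yannakakis' theorem [17], if a polytope has an extended formulation with $f$ inequalities, then every matrix of slacks of valid inequalities at points of the polytope has rank at most $f+1$. It thus suffices to bound $\mu=\mu(n,K)$.

Lemma 4.1 and the bound $\mu\ge n$ from its proof, which holds for every $\lambda$, give $\mu=\Omega(n\log(2\lambda))$.

For the second term we use the counting argument of [5, 14]. To each maximal chain of subsets of $[K]$, associate the set $I$ of indices $r$ for which $a_r$ is positive on some member of the chain. A set $T\subseteq[K]$ belongs to the chain exactly when it is nested with every member, that is, when $b_r(T)=0$ for all $r\in I$. Hence $I$ determines the chain, and $2^\mu\ge K!$. ∎

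Let $\operatorname{xc}$ denote the least number of inequalities in a linear extended formulation. The two theorems give the following characterization.

**Corollary 4.1.** *For a sequence $K=K(n)$, the following are equivalent.*

1. *There is a constant $c$ such that $\operatorname{xc}(\operatorname{conv}(S))\le\operatorname{xc}(\operatorname{conv}(S_0))+cn$ for every $n$ and every finite permutation-invariant set $S$ on which $\operatorname{card}(x)\le K$.*
2. *There is an $\varepsilon>0$ such that $K\le n^{1-\varepsilon}$ for all large $n$.*

*Proof.* Theorem 3.1 shows that 2 implies 1. If 1 holds, then $\operatorname{xc}(\operatorname{conv}(S^*))\le K+1+cn$, so $\lambda$ is bounded by Theorem 4.1. Since $\log K=(1-2^{1-\lambda})\log(2n)$, statement 2 follows. ∎

## 5. Conclusion

We reduced the cost of convexifying a $K$-sparse permutation-invariant set to $O(n\lambda+K\log K)$ linear constraints and variables, and we determined exactly when a cost of $O(n)$ can be guaranteed. The set $S^*$ shows that the resulting size is optimal up to a constant factor when $K\le n^{1-\varepsilon}$ and when $K\ge n\log\log n/\log n$.

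Between these ranges we do not determine the exact order. At $K=\lceil n/\log n\rceil$, our bounds are $\Omega(n\log\log\log n)$ and $O(n\log\log n)$. The results are also asymptotic: the constants in Section 3 are very large, and we count variables and constraints rather than nonzero coefficients.
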